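\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{AdaGDA without Tracking: A Short Convergence Proof\\ for Adaptive Gradient Descent Ascent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the four convergence theorems of Huang, Wu and Hu for AdaGDA and VR-AdaGDA, two adaptive methods for nonconvex-strongly-concave minimax problems. The usual proof shows that the inner maximizer is Lipschitz and the value function is smooth, and then couples a descent lemma to a tracking lemma. We replace these four steps by a single deterministic inequality, proved for a fixed dual point and then maximized over that point. Constraints, general adaptive matrices, arbitrary batch sizes and the numerical constants are all retained. The published statements need three corrections, and we show by counterexample that they fail at each of these places. The same device gives gradient complexities $\tilde O(\kappa^4\epsilon^{-4})$ for AdaGDA and $\tilde O(\kappa^3\epsilon^{-3})$ for VR-AdaGDA, both with batch size one.
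\end{abstract}

\section{Introduction}

This paper concerns the stochastic minimax problem
\begin{equation}\label{eq:problem}
 \min_{x\in\X}\max_{y\in\Y}\ f(x,y),\qquad f(x,y)=\E_\xi[f(x,y;\xi)].
\end{equation}
The set $\X\subseteq\R^{n_1}$ is closed and convex, and $\Y\subseteq\R^{n_2}$ is compact and convex. The function $f$ is smooth and strongly concave in $y$, with no convexity in $x$. We write $F(x)=\max_{y\in\Y}f(x,y)$ and denote the maximizer by $y^*(x)$.

\citet{huang2023} introduced AdaGDA and VR-AdaGDA for Problem \eqref{eq:problem}. Their main result is that these single-loop methods, which are adaptive in both variables, converge at the rates $\tilde O(T^{-1/4})$ and $\tilde O(T^{-1/3})$ for any batch size. Their proof regards the $x$-update as inexact descent on $F$. It must therefore show that $y_t$ keeps up with the moving target $y^*(x_t)$, and then balance this estimate against the descent of $F$. The shortest analyses we know for related methods have the same structure (Table~\ref{tab:1}). This suggests a question.

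\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\textbf{Can these methods be analyzed without tracking the inner maximizer?}}}
\end{center}

They can. Our tool is the envelope
\[
 \Psi(x,y)=\max_{u\in\Y}\big\{f(x,u)+\nu\|y-u\|^2\big\},
\]
where $\nu>0$ is small enough that the expression in braces remains strongly concave in $u$. We estimate the change of this expression during one step with $u$ held fixed, and maximize over $u$ afterwards. Maximizers at different times are never compared. The contributions are as follows.
\begin{itemize}
\item[(1)] Theorem~\ref{th:main} contains Theorems 1--4 of \citet{huang2023}, corrected as described in Remark~\ref{rem:compare}. Its whole proof is two standard estimates (Lemmas~\ref{lem:primal} and~\ref{lem:est}), one inequality for $\Psi$ (Lemma~\ref{lem:env}), and a summation. The only outside result it uses is Danskin's formula for $\nabla F$.
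\item[(2)] Theorem~\ref{th:comp} applies the same device to obtain gradient complexities at least as good as those announced in that paper. It also allows a full adaptive matrix for $y$.
\item[(3)] Appendix~\ref{app:ex} shows that the statements are false without correction. Neither that appendix nor Theorem~\ref{th:comp} is needed for the proof of Theorem~\ref{th:main}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of convergence proofs for single-loop methods. A dual recursion is a separate estimate for $\|y_t-y^*(x_t)\|^2$ or $F(x_t)-f(x_t,y_t)$. \citet{lihuang2026} assume a Polyak--{\L}ojasiewicz (PL) condition in place of strong concavity.}
\label{tab:1}
\medskip
\begin{tabular}{l|c|c|c|c|c}
\hline
Reference & Constrained & Adaptive & Lipschitz $y^*$ & Smooth $F$ & Dual recursion\\ \hline
\citet{lin2020} & $y$ & -- & used & used & used\\
\citet{guo2021} & $y$ & $x$ & used & used & used\\
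\citet{huang2023} & $x,y$ & $x,y$ & used & used & used\\
\citet{lihuang2026} & -- & $x,y$ & -- & used & used\\
This paper & $x,y$ & $x,y$ & -- & -- & --\\ \hline
\end{tabular}
\end{table}

\section{Related Works}

We review the closest proofs and identify the ideas that we borrow.

\subsection{Minimax Optimization Methods}
The descent-and-tracking argument appears in \citet{lin2020}. \citet{chen2021} express it through a potential $F(x)+c\|y-y^*(x)\|^2$, and \citet{huang2022} combine it with variance reduction. Our $\Psi$ is comparable in size to this potential. Its advantage is that it is a maximum of elementary functions.

A second family of proofs uses $F(x)+c(F(x)-f(x,y))$ \citep{yang2020,yang2022,li2026}, and we borrow this potential for Theorem~\ref{th:comp}. \citet{hu2024} interpret descent ascent as descent on a function built from a partial forward-backward envelope. In that envelope, as in the Moreau envelope, the quadratic term is subtracted, whereas ours is added. Fixing a comparison point is standard in convex optimization, and \citet{lin2020} do so over blocks of iterations in the merely concave case. We have not seen $\Psi$ used for the present purpose.

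\subsection{Adaptive Gradient Methods}
General adaptive matrices were analyzed for minimization by \citet{huang2021}. For minimax problems, \citet{guo2021} give a compact proof for a method that is adaptive in $x$ only. \citet{huangpl} and \citet{lihuang2026} treat adaptive variance-reduced methods under the PL condition.

Our two preliminary lemmas are known in substance. Lemma~\ref{lem:primal} repackages two projection inequalities of \citet{ghadimi2016}. Lemma~\ref{lem:est} sums the error recursions for moving averages \citep{wang2017} and for STORM \citep{cutkosky2019}. We prove both in full.

\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices. A gradient with argument $\cB$ is an average over the mini-batch $\cB$, and $\tilde O$ omits logarithmic factors. We keep the parameter names of \citet{huang2023}, except that their $L_f$ is our $\ell$. The index $j=1$ refers to AdaGDA and $j=2$ to VR-AdaGDA.

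\section{Adaptive Gradient Descent Ascent Methods}

We recall the two algorithms of \citet{huang2023}. Let $\cB_1,\cB_2,\dots$ be independent batches of $q$ i.i.d.\ samples, and write $z_t=(x_t,y_t)$. Both methods start at $z_1\in\X\times\Y$ with $(v_1,w_1)=\nabla f(z_1;\cB_1)$. At step $t$, before drawing $\cB_{t+1}$, they choose matrices $A_t,B_t$ and set
\begin{align*}
 \tilde x_{t+1}&=\arg\min_{x\in\X}\Big\{\ip{v_t}{x}+\tfrac1{2\gamma}(x-x_t)^TA_t(x-x_t)\Big\},& x_{t+1}&=x_t+\eta_t(\tilde x_{t+1}-x_t),\\
 \tilde y_{t+1}&=\arg\max_{y\in\Y}\Big\{\ip{w_t}{y}-\tfrac1{2\lambda}(y-y_t)^TB_t(y-y_t)\Big\},& y_{t+1}&=y_t+\eta_t(\tilde y_{t+1}-y_t).
\end{align*}
The output is a uniformly random one of the first $T$ iterates.

\subsection{AdaGDA Algorithm}
The gradient estimates are moving averages:
\[
 v_{t+1}=(1-\alpha_{t+1})v_t+\alpha_{t+1}\nabla_xf(z_{t+1};\cB_{t+1}).
\]
The rule for $w_{t+1}$ has $\nabla_y$ and $\beta_{t+1}$ in place of $\nabla_x$ and $\alpha_{t+1}$.

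\subsection{VR-AdaGDA Algorithm}
The estimates follow the STORM rule, with the same convention for $w_{t+1}$:
\[
 v_{t+1}=\nabla_xf(z_{t+1};\cB_{t+1})+(1-\alpha_{t+1})\big(v_t-\nabla_xf(z_t;\cB_{t+1})\big).
\]

\section{Convergence Analysis}

This section states the results. The proofs are in the Appendix.

\subsection{Assumptions}
The assumptions are those of \citet{huang2023}.

\begin{assumption}\label{as:1}
Each of $\nabla_xf(x,y;\xi)$ and $\nabla_yf(x,y;\xi)$ is unbiased and has variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:2}
For every $x\in\X$, the function $f(x,\cdot)$ is $\mu$-strongly concave on $\Y$.
\end{assumption}
\begin{assumption}\label{as:3}
The infimum $F^*$ of $F$ over $\X$ is finite.
\end{assumption}
\begin{assumption}\label{as:4}
$A_t$ is symmetric with $A_t\succeq\rho I$, $\rho>0$, and $B_t=b_tI$ with $0<b\le b_t\le\hat b$.
\end{assumption}
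\begin{assumption}\label{as:5}
Both partial gradients of $f$ are $\ell$-Lipschitz in $x$ and $\ell$-Lipschitz in $y$. For VR-AdaGDA, the same holds for every $f(\cdot,\cdot;\xi)$.
\end{assumption}

Put $\kappa=\ell/\mu\ge1$. Assumptions~\ref{as:5} and~\ref{as:2} give the usual Taylor and growth bounds at feasible points:
\begin{gather}
 \big|f(x+d,y+h)-f(x,y)-\ip{\nabla f(x,y)}{(d,h)}\big|\le\tfrac\ell2(\|d\|+\|h\|)^2,\label{eq:taylor}\\
 f(x,u)\le F(x)-\tfrac\mu2\|u-y^*(x)\|^2.\label{eq:growth}
\end{gather}
Since $f$ is continuously differentiable, $\Y$ is compact and the maximizer is unique, the theorem of \citet{danskin} gives $\nabla F(x)=\nabla_xf(x,y^*(x))$.

\subsection{Convergence Metrics}
Stationarity is measured by the gradient mapping $\cG_t=(x_t-x_t^+)/\gamma$, where $x_t^+$ is defined like $\tilde x_{t+1}$ with $\nabla F(x_t)$ in place of $v_t$. If $\X=\R^{n_1}$, then $\nabla F(x_t)=A_t\cG_t$, and the Cauchy--Schwarz inequality gives
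\begin{equation}\label{eq:unc}
 \frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|\le\Big(\frac1T\sum_{t=1}^T\E\|A_t\|^2\Big)^{1/2}\Big(\frac1T\sum_{t=1}^T\E\|\cG_t\|^2\Big)^{1/2}.
\end{equation}
A mean-square bound on $\cG_t$ therefore covers both the constrained and the unconstrained case.

\subsection{Convergence Analysis of AdaGDA and VR-AdaGDA}
For $k,c_1,c_2>0$, the step sizes are
\begin{equation}\label{eq:sched}
 \eta_t=\frac{k}{(m+t)^{1/(j+1)}},\quad \alpha_{t+1}=c_1\eta_t^j,\quad\beta_{t+1}=c_2\eta_t^j,\quad m\ge\max(k,c_1k,c_2k)^{j+1}.
\end{equation}
Thus $\eta_t,\alpha_{t+1},\beta_{t+1}\in(0,1]$ for all $t\ge0$. For $i=1,2$ define
\begin{align*}
 j=1:&\quad \bar c_i=c_i, &\theta_i&=\frac1{c_i}, &N&=\frac{2\sigma^2}{q}\big(1+m\ln(m+T)\big),\\
 j=2:&\quad \bar c_i=c_i-\frac2{3k^3}, &\theta_i&=\frac2q, &N&=\frac{2\sigma^2}{q}\Big(\frac{m^{1/3}}k+k^3(c_1^2+c_2^2)\ln(m+T)\Big).
\end{align*}
Let $\chi=1$ if $(b_t)$ is almost surely nonincreasing, and $\chi=\hat b/b$ otherwise. Let $\Delta_1=\|y_1-y^*(x_1)\|$.

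\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:5} hold. Run either algorithm with any batch size $q$, with \eqref{eq:sched}, and with
\begin{equation}\label{eq:par}
 \bar c_1\ge\frac{9\mu^2}4,\quad \bar c_2\ge\frac{75\ell^2}2,\quad 0<\lambda\le\min\Big(\frac b{6\ell},\frac{27b\mu}{8(\theta_1+\theta_2)}\Big),\quad 0<\gamma\le\frac{\rho\lambda}{12\hat b\kappa^2}.
\end{equation}
Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
 \frac1T\sum_{t=1}^T\E\|\cG_t\|\le\Big(\frac1T\sum_{t=1}^T\E\|\cG_t\|^2\Big)^{1/2}\le\frac{2\sqrt{3C}\,m^{1/(2j+2)}}{T^{1/2}}+\frac{2\sqrt{3C}}{T^{j/(2j+2)}},
\end{equation}
where, reading $b_1$ as its mean if it is random,
\[
 C=\frac{F(x_1)-F^*}{k\gamma\rho}+\chi\Big(\frac{9b_1\ell^2\Delta_1^2}{k\lambda\mu\rho^2}+\frac{N}{k\mu^2\rho^2}\Big).
\]
If $\X=\R^{n_1}$, then $\frac1T\sum_t\E\|\nabla F(x_t)\|$ is at most $(\frac1T\sum_t\E\|A_t\|^2)^{1/2}$ times the right side of \eqref{eq:main}.
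\end{theorem}

\begin{remark}[Comparison with the published statements]\label{rem:compare}
The case $j=1$ gives Theorems 1 and 2 of \citet{huang2023}, with $C$ in the role of their $G$. The case $j=2$ gives their Theorems 3 and 4, with $C$ in the role of their $M$. Their conditions on $\gamma$ imply $\gamma\le\rho\lambda/(\sqrt{150}\,\hat b\kappa^2)$, so our range is larger. For $j=2$, our condition on $\lambda$ is exactly theirs. There are three other differences. At each of them the printed statement is false (Appendix~\ref{app:ex}).
\begin{itemize}
\item[(a)] The first term of their $M$ carries an extra factor $1/T$. This is a misprint, and their complexity calculation does not use it.
\item[(b)] They have no factor $\chi$. Their proof evaluates two consecutive Lyapunov functions with the same $b_t$, which is justified when $b_{t+1}\le b_t$. In that case $\chi=1$ and we recover their constants. For arbitrary $(b_t)$ we have $\chi=O(1)$ under their convention that $b$ and $\hat b$ are of order one.
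\item[(c)] For $j=1$ they print $405b\ell^2\mu^{3/2}/(8\sqrt{50\ell^2+9\mu^2})$ in place of our second bound on $\lambda$. What their proof needs, in order to discard the term in $\|\tilde y_{t+1}-y_t\|^2$, is $\frac{27b\ell^2}{4\lambda\mu}\ge\frac{8\ell^2}{9\mu^4}+\frac4{75\mu^2}$. This is our bound at the smallest allowed $c_1,c_2$. For larger $c_1,c_2$, ours is less restrictive.
\end{itemize}
\end{remark}

\subsection{Gradient Complexity}
Take $j=2$, $q=1$, $\lambda\asymp\kappa^{-1}$ and $\gamma\asymp\kappa^{-3}$, with $\ell$ and the other parameters of order one. Then $C=\tilde O(\kappa^3)$, and Theorem~\ref{th:main} gives the complexity $\tilde O(\kappa^{4.5}\epsilon^{-3})$ of \citet{huang2023}. They also announce $\tilde O(\kappa^4\epsilon^{-4})$ for AdaGDA, relying on the range of $\lambda$ in (c), and $\tilde O(\kappa^3\epsilon^{-3})$ for VR-AdaGDA with $q=\kappa^3$. The next theorem yields both. Put $D_1=(F(x_1)-F^*)+(F(x_1)-f(z_1))$.

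\begin{theorem}\label{th:comp}
Let Assumptions~\ref{as:1}--\ref{as:5} hold, except that $B_t$ may be any symmetric matrix with $bI\preceq B_t\preceq\hat bI$. Use \eqref{eq:sched} with $k=q^{j/(j+1)}$, $c_1=c_2=3q^{1-j}$ and $m=27q^j$. Take $\lambda=b/(12\ell)$ and $\gamma=\rho\lambda/(36\hat b\kappa^2)$. Then
\[
 \frac1T\sum_{t=1}^T\E\|\cG_t\|^2\le\frac{(72\kappa)^2\hat b}{\rho^2b}\big(\ell D_1+12\sigma^2\ln(1+T)\big)\Big(\frac6T+\frac1{(qT)^{j/(j+1)}}\Big).
\]
\end{theorem}

\begin{remark}
Treating $\ell,\sigma,\rho,\hat b/b$ and the initial gap $D_1$ as constants, an $\epsilon$-stationary point costs $\tilde O((\kappa/\epsilon)^{2+2/j}+q(\kappa/\epsilon)^2)$ stochastic gradients. For every $1\le q\le(\kappa/\epsilon)^{2/j}$, this is $\tilde O(\kappa^4\epsilon^{-4})$ for AdaGDA and $\tilde O(\kappa^3\epsilon^{-3})$ for VR-AdaGDA. Other algorithms were already known to reach or improve these exponents \citep{luo2020,guo2021}.
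\end{remark}

\section{Conclusions}
The convergence of AdaGDA and VR-AdaGDA can be proved without estimating the motion of the inner maximizer. One envelope inequality holds along every sample path and for arbitrary gradient estimates. The two algorithms differ only in the standard error bound that is added to it.

\appendix
\section{Appendix}

We begin with the two standard estimates. Set $\bg=\gamma/\rho$ and
\begin{gather*}
 d_t=\tilde x_{t+1}-x_t,\qquad h_t=\tilde y_{t+1}-y_t,\qquad s_t=\|d_t\|+\|h_t\|,\\
 e_t=v_t-\nabla_xf(z_t),\qquad e'_t=w_t-\nabla_yf(z_t),\qquad r_t=\|y_t-y^*(x_t)\|.
\end{gather*}
Within a single step we drop the index $t$ and write $\tilde x,\tilde y$ for $\tilde x_{t+1},\tilde y_{t+1}$. For a sequence $(a_t)$ let $S(a)=\sum_{t=1}^T\eta_t\E\|a_t\|^2$. These sums are finite for the sequences above, by induction on $t$: we have $\|d_t\|\le\bg\|v_t\|$, the set $\Y$ is bounded, and $\nabla f$ grows at most linearly.

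\begin{lemma}\label{lem:primal}
At every step,
\[
 \ip{\nabla_xf(z)}{d}\le-\frac{\|d\|^2}{2\bg}+\bg\Big(\|e\|^2+\frac{\ell^2r^2}2-\frac{\rho^2\|\cG\|^2}{12}\Big).
\]
\end{lemma}
\begin{proof}
Let $p=\|d\|/\bg$. The optimality condition for $\tilde x$ is $\ip{v+Ad/\gamma}{x'-\tilde x}\ge0$ for all $x'\in\X$. Taking $x'=x$ gives $\ip{\nabla_xf(z)}d\le\bg(p\|e\|-p^2)$. Taking $x'=x^+$ and adding the condition for $x^+$, tested at $\tilde x$, gives $\|\tilde x-x^+\|\le\bg\|v-\nabla F(x)\|$. Hence $\rho\|\cG\|\le p+\|e\|+\ell r$, and
\[
 \frac{\rho^2\|\cG\|^2}{12}\le\frac{(p+\|e\|)^2}{10}+\frac{\ell^2r^2}2\le\frac{p^2}2-p\|e\|+\|e\|^2+\frac{\ell^2r^2}2 .
\]
The two steps are Cauchy--Schwarz and $(2p-3\|e\|)^2\ge0$. Multiply by $\bg$ and add the bound on $\ip{\nabla_xf(z)}d$.
\end{proof}

\begin{lemma}\label{lem:est}
Under \eqref{eq:sched}, let $N_i=\frac{\sigma^2}q\big(\eta_0^{1-j}+jc_i^2k^{j+1}\ln\frac{m+T}m\big)$. Then
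\[
 \bar c_1S(e)\le N_1+\theta_1\ell^2S(s),\qquad \bar c_2S(e')\le N_2+\theta_2\ell^2S(s).
\]
\end{lemma}
\begin{proof}
The two claims have the same proof, so we treat $e$. Write $\alpha=\alpha_{t+1}$ and $\delta(z)=\nabla_xf(z;\cB_{t+1})-\nabla_xf(z)$. The updates read
\[
 e_{t+1}=(1-\alpha)e_t+\alpha\delta(z_{t+1})+(1-\alpha)\cdot
 \begin{cases}\nabla_xf(z_t)-\nabla_xf(z_{t+1}),&j=1,\\ \delta(z_{t+1})-\delta(z_t),&j=2.\end{cases}
\]
Given the past, the $\delta$ terms are centered, and $\delta(z_{t+1})$ has variance at most $\sigma^2/q$. For $j=1$ the last difference has norm at most $\ell\eta_ts_t$, and we use the convexity bound $\|(1-\alpha)e+g\|^2\le(1-\alpha)\|e\|^2+\|g\|^2/\alpha$. For $j=2$ it has conditional variance at most $\ell^2\eta_t^2s_t^2/q$, and we use $\|g+g'\|^2\le2\|g\|^2+2\|g'\|^2$ on the two centered terms. In both cases $E_t=\E\|e_t\|^2$ satisfies
\[
 E_{t+1}\le(1-c_1\eta_t^j)E_t+\theta_1\ell^2\eta_t^j\,\E s_t^2+jc_1^2\eta_t^{2j}\sigma^2/q .
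\]
For $j=2$ we also have $k^{-3}=\eta_t^{-3}-\eta_{t-1}^{-3}\ge3\eta_t^{-1}(\eta_t^{-1}-\eta_{t-1}^{-1})$, because $\eta_{t-1}\le1$. Dividing the recursion by $\eta_t^{j-1}$ therefore gives, for either $j$,
\[
 \eta_t^{1-j}E_{t+1}-\eta_{t-1}^{1-j}E_t\le-\bar c_1\eta_tE_t+\theta_1\ell^2\eta_t\,\E s_t^2+\frac{jc_1^2k^{j+1}\sigma^2}{q(m+t)}.
\]
Sum over $t$ and use $E_1\le\sigma^2/q$.
\end{proof}

\subsection{Convergence Analysis of AdaGDA and VR-AdaGDA}\label{app:main}

Define
\[
 \nu_t=\frac{3\bg\kappa\ell}{\lambda}\min(\chi b_t,\hat b),\qquad \psi_t(u)=f(x_t,u)+\nu_t\|y_t-u\|^2,\qquad\Psi_t=\max_{u\in\Y}\psi_t(u).
\]
The minimum equals $b_t$ if $\chi=1$ and equals $\hat b$ otherwise, so $\nu_t$ is nonincreasing. Clearly $\Psi_t\ge F(x_t)$.

\begin{lemma}\label{lem:env}
Suppose $0<\eta_t\le1$, $\lambda\le b/(6\ell)$ and $\bg\le\lambda/(12\hat b\kappa^2)$. Then, for arbitrary vectors $v_t,w_t$,
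\[
 \frac{\Psi_{t+1}-\Psi_t}{\bg\eta_t}\le-\frac{\rho^2}{12}\|\cG_t\|^2+\chi\Big(\|e_t\|^2+15\kappa^2\|e'_t\|^2-\frac{3b\kappa\ell}{2\lambda}s_t^2\Big).
\]
\end{lemma}
\begin{proof}
Put $\tau=2\nu\lambda/b_t$. The definitions and hypotheses give
\begin{equation}\label{eq:sizes}
 6\bg\kappa\ell\le\tau\le6\chi\bg\kappa\ell,\qquad 18\bg\ell^2\le3\tau\ell\le\nu\le\mu/4 .
\end{equation}
In particular $\tau\le1$ and $\bg\ell\le1/72$.

\emph{Fix $u\in\Y$.} Let $a=\|y-u\|$ and $\tilde r=\|\tilde y-y^*(x)\|$. Since $\eta\le1$, we have $\|y+\eta h-u\|^2-a^2\le\eta(2\ip h{\tilde y-u}-\|h\|^2)$. The optimality condition for $\tilde y$ says $2\nu\ip h{\tilde y-u}\le\tau\ip w{\tilde y-u}$. Together with \eqref{eq:taylor} for $f(\cdot,u)$ and $\|\nabla_xf(x,u)-\nabla_xf(z)\|\le\ell a$, these give
\begin{equation}\label{eq:expand}
 \frac{\psi_{t+1}(u)-\psi_t(u)}\eta\le\ip{\nabla_xf(z)}d+\ell a\|d\|+\frac\ell2\|d\|^2-\nu\|h\|^2+\tau\ip w{\tilde y-u}.
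\end{equation}
Split $\tilde y-u=h+(y-u)$. As in the usual three-point inequality \citep{beck2009}, apply \eqref{eq:taylor} to the first part and strong concavity to the second:
\begin{align}
 \ip w{\tilde y-u}&\le f(x,\tilde y)-f(x,u)-\frac\mu2a^2+\frac\ell2\|h\|^2+\|e'\|(a+\|h\|)\nonumber\\
 &\le\Psi_t-\psi_t(u)-\frac\mu2\tilde r^2-\frac\mu4a^2+\ell\|h\|^2+\|e'\|a+\frac{\|e'\|^2}{2\mu}.\label{eq:three}
\end{align}
The second line uses $f(x,\tilde y)\le\Psi_t-\frac\mu2\tilde r^2$ from \eqref{eq:growth}, the bound $f(x,u)\ge\psi_t(u)-\frac\mu4a^2$, and Young's inequality.

\emph{Maximize over $u$.} Insert \eqref{eq:three} into \eqref{eq:expand}. The resulting bound on $\psi_{t+1}(u)$ depends on $u$ only through two expressions. The first is $(1-\eta\tau)\psi_t(u)+\eta\tau\Psi_t$, which is at most $\Psi_t$. The second is $\eta$ times
\[
 (\ell\|d\|+\tau\|e'\|)a-\frac{\tau\mu}4a^2\le\frac{(\ell\|d\|+\tau\|e'\|)^2}{\tau\mu}\le\frac{\|d\|^2}{3\bg}+\frac{2\tau}\mu\|e'\|^2 .
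\]
Taking the maximum over $u$ and using \eqref{eq:sizes}, we obtain
\[
 \frac{\Psi_{t+1}-\Psi_t}\eta\le\ip{\nabla_xf(z)}d+\Big(\frac1{3\bg}+\frac\ell2\Big)\|d\|^2-\frac{2\nu}3\|h\|^2-3\bg\ell^2\tilde r^2+15\chi\bg\kappa^2\|e'\|^2 .
\]

Now apply Lemma~\ref{lem:primal} with $r^2/2\le\tilde r^2+\|h\|^2$. The terms in $\tilde r$ have a nonpositive sum. By \eqref{eq:sizes}, the terms in $d$ and $h$ add up to
\[
 -\Big(\frac1{6\bg}-\frac\ell2\Big)\|d\|^2-\Big(\frac{2\nu}3-\bg\ell^2\Big)\|h\|^2\le-\frac\nu2\Big(6\|d\|^2+\frac65\|h\|^2\Big)\le-\frac\nu2s^2 .
\]
The lemma follows because $\nu\ge3\chi\bg b\kappa\ell/\lambda$ and $\chi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:est} and \eqref{eq:par} give
\[
 S(e)+15\kappa^2S(e')\le\frac4{9\mu^2}\big(\bar c_1S(e)+\bar c_2S(e')\big)\le\frac{4(N_1+N_2)}{9\mu^2}+\frac{3b\kappa\ell}{2\lambda}S(s).
\]
Multiply Lemma~\ref{lem:env} by $\eta_t$, sum, and take expectations. The terms in $S(s)$ cancel, and $\Psi_{T+1}\ge F^*$, so
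\[
 \frac{\rho^2}{12}S(\cG)\le\frac{\E\Psi_1-F^*}{\bg}+\frac{4\chi(N_1+N_2)}{9\mu^2}.
\]
It remains to compare this with $C$. From \eqref{eq:growth}, $\nu_1\le\mu/4$ and $\|y_1-u\|^2\le2\Delta_1^2+2\|u-y^*(x_1)\|^2$ we get
\[
 \Psi_1\le F(x_1)+2\nu_1\Delta_1^2\le F(x_1)+6\chi\bg\,\frac{b_1\ell^2\Delta_1^2}{\lambda\mu}.
\]
Also $N_1+N_2\le2N$. This is immediate if $m\ge1$. For $m<1$, use $m\ln(1/m)\le1$ when $j=1$. When $j=2$, note that $m^3\ge k^6(c_1k)^3\ge(2/3)^3$, so that $1/m\le m+T$.

Hence $S(\cG)\le12kC$. Since $\eta_t\ge\eta_T$,
\[
 \frac1T\sum_{t=1}^T\E\|\cG_t\|^2\le\frac{12C(m+T)^{1/(j+1)}}T .
\]
Taking square roots and using subadditivity of roots gives \eqref{eq:main}. The last claim follows from \eqref{eq:unc}.
\end{proof}

\subsection{Gradient Complexity}\label{app:comp}

\begin{proof}[Proof of Theorem~\ref{th:comp}]
We repeat the argument with $\phi_t(u)=2f(x_t,u)-f(z_t)$ and $\Phi_t=\max_{u\in\Y}\phi_t(u)\ge F^*$. Lemmas~\ref{lem:primal} and~\ref{lem:est} remain available, since they do not use the form of $B_t$. Put $\tau=\lambda\mu/(2\hat b)=18\bg\kappa\ell$. Then $\tau\le1/(24\kappa)$ and $\bg\ell\le1/432$.

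Fix $u\in\Y$ and let $a=\|y-u\|$. By \eqref{eq:taylor},
\[
 \frac{\phi_{t+1}(u)-\phi_t(u)}\eta\le\ip{\nabla_xf(z)}d+2\ell a\|d\|-\ip wh+\|e'\|\|h\|+\frac{3\ell}2s^2 .
\]
Following \citet{nesterov2013}, compare the maximizer $\tilde y$ with the feasible point $y+\tau(u-y)$, and then use strong concavity:
\[
 \ip wh-6\ell\|h\|^2\ge\tau\ip w{u-y}-\frac{\tau\mu}4a^2\ge\tau\Big(f(x,u)-f(z)+\frac\mu4a^2-\|e'\|a\Big).
\]
Again the bound on $\phi_{t+1}(u)$ depends on $u$ through two expressions. The first is $\phi_t(u)-\eta\tau(f(x,u)-f(z))$. It increases with $f(x,u)$, so by \eqref{eq:growth} it is at most $\Phi_t-\eta\tau\mu r^2/2=\Phi_t-9\eta\bg\ell^2r^2$. The second is $\eta$ times
\[
 (2\ell\|d\|+\tau\|e'\|)a-\frac{\tau\mu}4a^2\le\frac{4\|d\|^2}{9\bg}+\frac{\|e'\|^2}{12\ell}.
\]
Maximize over $u$, apply Lemma~\ref{lem:primal}, and use $\|e'\|\|h\|\le\ell\|h\|^2+\|e'\|^2/(4\ell)$. The terms in $d$ and $h$ add up to $-\|d\|^2/(18\bg)-5\ell\|h\|^2+\frac32\ell s^2\le-\ell s^2$. Therefore
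\[
 \frac{\Phi_{t+1}-\Phi_t}{\eta_t}\le-\frac{\bg\rho^2}{12}\|\cG_t\|^2+\frac{\|e_t\|^2+\|e'_t\|^2}{2\ell}-\ell s_t^2 .
\]
The chosen parameters satisfy $\theta_i\le\bar c_i$ and $N_i/\bar c_i\le12\sigma^2\ln(1+T)$. Summing and applying Lemma~\ref{lem:est} thus gives
\[
 \frac{\bg\rho^2}{12}S(\cG)\le D_1+\frac{12\sigma^2\ln(1+T)}\ell .
\]
To finish, use $12/\bg=(72\kappa)^2\ell\hat b/b$ and $1/(T\eta_T)\le6/T+(qT)^{-j/(j+1)}$.
\end{proof}

\subsection{Counterexamples to the Uncorrected Statements}\label{app:ex}

The examples match items (a)--(c) of Remark~\ref{rem:compare}. The variables are scalar, and $A_t=\rho=b=q=1$. For each horizon $T$, take $\Y$ to be an interval so large that its constraint is never active. Take $\X$ to be such an interval or $\R$. Then $\cG_t=F'(x_t)$.

\paragraph{(a) The extra factor $1/T$.}
Let $f=x+\frac12\min(x,0)^2-\frac12y^2$, $\sigma=0$, $b_t=1$ and $z_1=(\gamma T,0)$, with fixed admissible parameters. Then $\cG_t=1$ for all $t\le T$. The printed $M$ equals $(\gamma T+\frac12)/(T\gamma k)$, which is bounded. So the printed bound tends to $0$ as $T\to\infty$.

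\paragraph{(b) Dependence on $\hat b/b$.}
Let $f(x,y;\xi)=xy-\frac12y^2+\sigma\xi y$, where $\xi$ is a uniform sign, so that $F(x)=x^2/2$. Take $x_1=0$, and let $(y_1,\sigma)$ be $(1,0)$ or $(0,1)$. Fix $\lambda=1/6$ and admissible $k,m,c_1,c_2$. Set
\[
 b_1=1,\qquad b_t=\hat b=\lambda\sum_{i=1}^T\eta_i\quad(t\ge2),\qquad\gamma=\frac\lambda{13\hat b}.
\]
The printed hypotheses hold for large $T$. Since $F(x_1)=F^*$, the printed bound involves neither $\gamma$ nor $\hat b$, and it tends to $0$.

Condition on the first sample. Then $y_2\ne0$ does not depend on $T$, and $x_2\to0$. By linearity, the conditional means follow the noiseless recursion. Their estimator errors are $O(1/\hat b)$ plus a transient that tends to $0$ as $t\to\infty$, uniformly in $T$. So in the time variable $\lambda\sum_{i<t}\eta_i/\hat b=(t/T)^{j/(j+1)}+o(1)$, the means form a convergent Euler scheme on $[0,1]$ for
\[
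 \dot x=-y/13,\qquad\dot y=x-y,\qquad(x,y)(0)=(0,y_2).
\]
The first component of the solution is not identically zero. By Jensen's inequality, $\frac1T\sum_t\E|\cG_t|$ stays bounded away from $0$. The two choices of $(y_1,\sigma)$ show that both the $\Delta_1$ term and the noise term must depend on $\hat b/b$.

\paragraph{(c) The range of $\lambda$ for AdaGDA.}
Let $f=\ell xy-\frac\mu2y^2$, $\sigma=0$, $b_t=\hat b=k=1$ and $z_1=(0,1)$. Set
\[
 \ell=\mu^{-3/4},\quad\lambda=\frac1{6\ell},\quad c_1=\frac{9\mu^2}4,\quad c_2=\sqrt m,\quad\gamma=\frac{c_1}{\kappa\ell}=\frac94\mu^{9/2},\quad T=\lceil\sqrt m/c_1\rceil .
\]
For small $\mu$, the printed limit on $\lambda$ quoted in Remark~\ref{rem:compare}(c) exceeds $6\mu^{3/4}$, and the printed limit on $\gamma$ has order $\mu^{17/4}$ once $m$ is large. So all the printed hypotheses hold.

Fix such a $\mu$ and let $m\to\infty$. Uniformly for $t\le T$, we have $T\eta_t\to1/c_1$ and $\beta_{t+1}\to1$. In the time variable $\zeta=t/T$, the triple $(F'(x_t)/\ell,\,v_t/\ell,\,y_t)$ is therefore a convergent Euler scheme for
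\[
 \dot X=-V,\qquad\dot V=Y-V,\qquad\dot Y=\frac{\lambda\mu}{c_1}(X-Y),\qquad(X,V,Y)(0)=(0,1,1).
\]
As long as $|X|\le1$, we have $|Y|\le1$ and $|V|\le1$, and hence $|X|\le\zeta$. These bounds thus hold on all of $[0,1]$. It follows that $V\ge1-2\zeta$ and $|X|\ge\zeta-\zeta^2$, so $\lim_m\frac1T\sum_t|\cG_t|\ge\ell/6$. The printed bound tends to $\ell\sqrt{243\mu/\lambda}=\sqrt{1458}\,\mu^{1/8}\ell$, which is less than $\ell/6$ for small $\mu$.

\end{document}
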